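# Boosting Stochastic Weight Averaging to Match Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is the usual substitute for an equivariant architecture, and stochastic weight averaging (SWA) has been proposed as a cheap way to strengthen it. We ask whether this route can match the architecture with one unconstrained network and the same training budget. In the neural tangent kernel regime, averaging alone cannot. A single pass of augmented SGD pays for the effective dimension of the unconstrained model, whatever the schedule, momentum, averaging weights or number of random copies per sample. We show that the gap is closed by logarithmically many short extra rounds of SWA, each fitting the previous average on randomly transformed inputs. The guarantee holds for every compact group and needs only samples from it. For deep ReLU kernels on the sphere, $n+o(n)$ steps give $1+o(1)$ times the risk of the equivariant network trained for $n$ steps. Ordinary augmentation has a strictly worse scaling exponent there when the symmetry is continuous.

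## 1 Introduction

A known symmetry makes a learning task statistically easier. In kernel regression, it lowers the variance from $\sigma^2D/n$ to $\sigma^2D_G/n$, where $D$ and $D_G$ are the effective dimensions of the model and of its equivariant part [1–4]. The gain $\Gamma=D/D_G$ is typically about $|G|$ for a finite group. For a continuous group it grows like a power of $n$.

An equivariant architecture [5] collects this gain at every step, but has to be designed for the group. Data augmentation works with any architecture, but the known guarantees are expensive. For projection estimators, about $\Gamma$ random copies of each sample are sufficient and necessary [6]. Ensembles become equivariant under augmentation [7, 8], at the price of many runs and many forward passes.

Huang, Flinth and Gerken [9] proposed to replace the ensemble by SWA, which returns one network from one run. Near an assumed equivariant minimum, they argue that SWA improves equivariance more than it improves the loss. The factor in their bound is at most $|G|/(|G|-1)$. Their work leads to a larger question: *can augmentation and weight averaging produce a single network that is as good as the equivariant one, at the same cost?*

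We show that they can, in the linearized regime. A run of SWA with a stable step size returns predictions that are less noisy than its labels by a constant factor. If a network labels randomly transformed inputs, its non-equivariance becomes label noise. Fitting those labels therefore shrinks the non-equivariant error by a constant factor, and $O(\log\Gamma)$ repetitions remove it.

The difficulty is that each repetition also disturbs the equivariant part, and later rounds have no true labels with which to repair it. We control this with two estimates. Each round is a contraction in mean square, including its sampling noise. Moreover, the inherited label noise decays geometrically at every single input.

The paper makes three contributions.

- **A limit for plain averaging.** For a broad class of augmented first-order methods, the variance after $T$ gradient evaluations is governed by the unconstrained model (Theorem 4.1).
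- **A method that overcomes it.** Boosted SWA has variance $O(\sigma^2D_G/n)$ for any linearized network and any compact group. When the group acts on the parameters, it reproduces the equivariant network trained on the same samples (Theorem 4.6). Its relative overhead is $O(\gamma\log^2\Gamma)$ in place of $\Gamma$, where $\gamma\le\frac12$ is the normalized step size.
- **A separation of scaling laws.** At the optimal step size the overhead tends to zero, while ordinary augmentation loses a power of the budget (Corollary 5.2). We also treat cross-entropy classification and finite-width networks.

For the deep ReLU kernel on $S^d$ and a group whose largest orbits have dimension $q<d$, the rates are as follows.

| Method | Worst-case risk after $T$ gradient evaluations |
|---|---|
| Equivariant network | $\Theta\big(T^{-(d+1)/(2d+1-q)}\big)$ |
| One pass of augmented SGD, any averaging | $\Omega\big(T^{-(d+1)/(2d+1)}\big)$ |
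| Boosted SWA | $1+o(1)$ times the first row |

## 2 Related Work

**Equivariance and data augmentation.** Chen, Dobriban and Lee [10] describe augmentation as averaging over orbits. The orthogonal splitting of the risk that we use is due to Elesedy and Zaidi [1]. Augmentation with the full orbit is known to agree with equivariant training in kernel regimes [2, 11], and we follow the description of equivariant parameters in [9, 12]. Empirically, Brehmer et al. [13] find that equivariant models keep an advantage at equal compute. Adly [14] reports a task on which averaging over the group at test time removes the gap.

**The cost of augmentation.** The closest earlier result is by Tahmasebi, Weber and Jegelka [6]. With $B$ random transformations per sample, projection estimators have error of order $D_G/n+D/(nB)$, and this is tight. Theorem 4.1 is an analogue of their lower bound for stochastic optimization, and Theorem 4.6 bypasses it. Klintebäck, Ortner and Silberman [15] find square-root convergence of the symmetry error under random augmentation. Soleymani et al. [16] obtain exact invariance in polynomial time from oracles for the geometry of the input space. Yang et al. [17] show that consistency constraints between augmented copies reduce the dimension in empirical risk minimization. Our results instead count stochastic gradient steps, and assume neither finite dimension nor a condition number.

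**Weight averaging and self-distillation.** SWA [18] descends from Polyak–Ruppert averaging [19]. Our single-round estimates adapt standard arguments for averaged least squares [20], including the covariance bound of Jain et al. [21]. The components of the algorithm are also familiar. They are weight-averaged teachers [22], distillation from transformed inputs [23], and repeated retraining of a student [24, 25]. Mobahi, Farajtabar and Bartlett [26] show that repeated self-distillation amplifies regularization, which is one of the effects we must contain. Our contribution is the proof that this combination matches an equivariant network at equal cost.

## 3 Problem Setting

**Data and augmentation.** A compact metrizable group $G$ acts measurably on a standard Borel space $V_X$, and by orthogonal matrices $g_Y$ on $V_Y=\mathbb R^{n_Y}$. Random group elements always follow the Haar probability measure. The input law $\mu$ is $G$-invariant, as it is after augmentation. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mu;V_Y)$. The operator
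$$\Pi f(x)=\int_G g_Y^{-1}f(gx)\,dg$$
is the orthogonal projection onto the equivariant functions, and $f^\perp=f-\Pi f$. The labels satisfy
$$Y=f_*(X)+\varepsilon,\qquad \Pi f_*=f_*,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon\varepsilon^\top\mid X]\preceq\sigma^2I. \tag{1}$$
For a random function we set $\|f\|_{\rm ms}^2=\mathbb E\|f\|^2$. Its *risk* is $\|f-f_*\|_{\rm ms}^2$.

**Network.** The parameters lie in a separable Hilbert space $\mathcal L$ with norm $|\cdot|$, and
$$\mathcal N_\theta(x)=J(x)\theta,\qquad \|J(x)\|_{\rm op}\le\kappa\quad\text{for all }x.$$
This covers infinitely wide networks with centered output [27, 28], where $\theta$ is the displacement from initialization. It also covers the last layer of any network with bounded, frozen features. Let $\mathcal J\theta=\mathcal N_\theta$. The Hessian is $H=\mathcal J^*\mathcal J$, and the neural tangent kernel (NTK) operator is $\mathsf K=\mathcal J\mathcal J^*$. Both are trace class and have norm at most $\kappa^2$.

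**Learning algorithm and SWA.** A *round* with step size $\eta$ and length $n$ starts at $\theta_0=0$ and computes
$$\theta_{t+1}=\theta_t-\eta J(X_t)^*\big(J(X_t)\theta_t-Y_t\big),\qquad \bar\theta=\frac1n\sum_{t=0}^{n-1}\theta_t. \tag{2}$$
Its output is $\mathcal N_{\bar\theta}$. We put $\gamma=\eta\kappa^2$ and $\lambda=1/(\eta n)$, and assume $\gamma\le\frac12$ in every round.

**Boosted SWA.** Let $f_0$ be the output of (2) on $n$ independent labeled samples. For $k=1,\dots,r$, let $f_k$ be the output of a round with step size $\eta'$ and length $m$ on the pairs
$$\big(X_t,\ g_{t,Y}^{-1}f_{k-1}(g_tX_t)\big), \tag{3}$$
where the $X_t\sim\mu$ and $g_t\in G$ are fresh and independent. The algorithm returns the single network $f_r$. An extra step costs one unlabeled input, one gradient and one additional forward pass. Three weight vectors are stored at any time.

**The equivariant network.** We call the network *compatible* if there is a continuous orthogonal representation $g\mapsto\bar g$ on $\mathcal L$ with
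$$J(gx)=g_YJ(x)\bar g^{-1}.$$
This holds for the linearization at an equivariant parameter, as in [9]. It also holds for an infinitely wide MLP under any orthogonal action.

Let $P=\int\bar g\,dg$ be the projection onto the fixed subspace $\mathcal E$. Then $\Pi\mathcal J=\mathcal JP$, so $H$ commutes with $P$ and $\mathsf K$ commutes with $\Pi$. The *equivariant network* has Jacobian $J_{\mathcal E}(x)=J(x)P$, which satisfies $J_{\mathcal E}(gx)=g_YJ_{\mathcal E}(x)$. We write $f_{\rm eq}$ for its output under (2), with the same samples and step size as $f_0$.

**Effective dimensions.** Let $\mathsf K_G=\Pi\mathsf K\Pi$ be the NTK operator of the group-averaged network, and assume $\mathsf K_G\ne0$. Define
$$D(\lambda)=\operatorname{Tr}\,\mathsf K(\mathsf K+\lambda)^{-1},\qquad D_G(\lambda)=\operatorname{Tr}\,\mathsf K_G(\mathsf K_G+\lambda)^{-1},\qquad \Gamma=\frac{D(\lambda)}{D_G(\lambda)}\ge1.$$
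In the compatible case, $\mathsf K_G$ is the NTK operator of $J_{\mathcal E}$ and $D_G(\lambda)=\operatorname{Tr}PH(H+\lambda)^{-1}$. Bias is measured by
$$A_\lambda(h)=\inf_\theta\big(\|\mathcal N_\theta-h\|^2+\lambda|\theta|^2\big)=\lambda\langle h,(\mathsf K+\lambda)^{-1}h\rangle .$$
We abbreviate
$$A=A_\lambda(f_*),\qquad V=\frac{\sigma^2D_G(\lambda)}n,\qquad \mathcal R=A+V .$$
Up to a constant, $\mathcal R$ is the usual risk bound for equivariant kernel regression.

## 4 Theoretical Results

We work with the discrete iteration and its exact, state-dependent noise. The average in (2) is described by the polynomials
$$p_t(\xi)=\frac\eta n\sum_{0\le j<n-1-t}(1-\eta\xi)^j,\qquad s(\xi)=\sum_{t<n}\xi p_t(\xi)=1-\frac1n\sum_{t<n}(1-\eta\xi)^t. \tag{4}$$
For $0<\xi\le\kappa^2$ they satisfy
$$0\le p_t\le\min\Big(\frac1{n\lambda},\frac1{n\xi}\Big),\qquad 0\le s\le\min\Big(1,\frac\xi\lambda\Big),\qquad 1-s\le\min\Big(1,\frac\lambda\xi\Big). \tag{5}$$
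Put $S=s(\mathsf K)$ and $Q=I-S$. Since $\min(1,a)\le2a/(1+a)$,
$$s(\xi)\le\frac{2\xi}{\xi+\lambda},\qquad \langle h,Qh\rangle\le2A_\lambda(h). \tag{6}$$

### 4.1 What averaging alone cannot do

At time $t$, an *ordinary augmentation method* draws a fresh sample $(X_t,Y_t)$ and $B_t\ge1$ independent group elements $g_1,\dots,g_{B_t}$. It computes
$$\nabla_t=\frac1{B_t}\sum_{b=1}^{B_t}J(g_bX_t)^*\big(J(g_bX_t)\theta_t-g_{b,Y}Y_t\big),\qquad \theta_t=\sum_{j<t}a_{tj}\nabla_j,$$
and returns $\mathcal N_{\theta_n}$. The integers $B_t$ and the real numbers $a_{tj}$ are arbitrary but deterministic. The cost is $T=\sum_{t<n}B_t$. This class contains mini-batches, learning rate schedules, momentum, weight decay, SWA and exponential moving averages.

**Theorem 4.1.** *Let $\varepsilon\sim N(0,\sigma^2I)$ be independent of $X$. For every ordinary augmentation method there is a polynomial $\varphi$, depending only on the $a_{tj}$, such that*
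$$\|\mathcal N_{\theta_n}-f_*\|_{\rm ms}^2\ \ge\ \|f_*-\varphi(\mathsf K)f_*\|^2+\frac{\sigma^2}{T}\sum_i\varphi(\xi_i)^2 .$$
*The sum runs over all positive eigenvalues of $\mathsf K$, with multiplicity. For SWA, $\varphi=s$.*

*Proof.* Write $\nabla_t=H\theta_t-\mathcal J^*f_*+\zeta_t$, so that the $\zeta_t$ are martingale differences. By induction, $\theta_n=\sum_t\tilde p_t(H)(\mathcal J^*f_*-\zeta_t)$ for deterministic polynomials $\tilde p_t$. For SWA these are the $p_t$ of (4). The mean output is $\varphi(\mathsf K)f_*$ with $\varphi(\xi)=\sum_t\xi\tilde p_t(\xi)$.

Let $e$ be a unit eigenfunction of $\mathsf K$ with eigenvalue $\xi>0$, so that $J(x)\mathcal J^*e=\xi e(x)$. The noise $\varepsilon_t$ enters $\langle e,\mathcal J\zeta_t\rangle$ only through the term $-\xi z_t^\top\varepsilon_t$, where
$$z_t=\frac1{B_t}\sum_bg_{b,Y}^{-1}e(g_bX_t),\qquad \mathbb E|z_t|^2=\frac1{B_t}+\Big(1-\frac1{B_t}\Big)\|\Pi e\|^2\ge\frac1{B_t}.$$
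Conditioning on everything except $\varepsilon_t$ gives $\mathbb E\langle e,\mathcal J\zeta_t\rangle^2\ge\sigma^2\xi^2/B_t$. By orthogonality of martingale differences and Cauchy–Schwarz,
$$\operatorname{Var}\langle e,\mathcal N_{\theta_n}\rangle\ge\sigma^2\sum_t\frac{(\xi\tilde p_t(\xi))^2}{B_t}\ge\frac{\sigma^2\varphi(\xi)^2}{T}.$$
Sum over an eigenbasis and add the squared bias. ∎

A method that learns an equivariant eigenfunction must therefore accept noise in every other direction with the same eigenvalue.

### 4.2 A single round

We need to allow labels that depend on the past. A *stream with regression function* $h\in L^2$ is a sequence $(X_t,Y_t)$ with a filtration $(\mathcal F_t)$ such that:

- $(X_t,Y_t)$ is $\mathcal F_{t+1}$-measurable and $\mathbb E|Y_t|^2<\infty$;
- $X_t\sim\mu$ is independent of $\mathcal F_t$;
- $\mathbb E[Y_t\mid\mathcal F_t,X_t]=h(X_t)$.

We again write $\zeta_t$ for the gradient in (2) minus its conditional mean $H\theta_t-\mathcal J^*h$.

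**Lemma 4.2.** *Run (2) on such a stream. Put $d_t=\theta_t-\mathbb E\theta_t$, $v_t=\mathbb E|Y_t-h(X_t)|^2$ and $v=\frac1n\sum_{t<n}v_t$. Then $\mathbb E\mathcal N_{\theta_t}=h-(I-\eta\mathsf K)^th$, and for $\tau\le n$,*
$$\lambda\,\mathbb E|d_\tau|^2+\frac1n\sum_{t<\tau}\|\mathcal N_{d_t}\|_{\rm ms}^2\le\gamma\big(v+\langle h,Qh\rangle\big). \tag{7}$$
*The output $f$ has mean $Sh$ and satisfies*
$$\|f\|_{\rm ms}^2\le\|h\|^2+\gamma v,\qquad \|f-h\|_{\rm ms}^2\le3A_\lambda(h)+\gamma v. \tag{8}$$

*Proof.* Taking expectations in (2) gives the means, and subtracting gives $d_{t+1}=(I-\eta H)d_t-\eta\zeta_t$. Let $e_t=\|\mathcal N_{d_t}\|_{\rm ms}^2=\mathbb E\langle d_t,Hd_t\rangle$. Then
$$\mathbb E|\zeta_t|^2\le\kappa^2\,\mathbb E|J(X_t)\theta_t-Y_t|^2=\kappa^2\big(v_t+\|(I-\eta\mathsf K)^th\|^2+e_t\big).$$
Using $(I-\eta H)^2\preceq I-\eta(2-\gamma)H$, we obtain
$$\mathbb E|d_{t+1}|^2\le\mathbb E|d_t|^2-\eta(2-2\gamma)e_t+\eta\gamma\big(v_t+\langle h,(I-\eta\mathsf K)^th\rangle\big).$$
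Since $2-2\gamma\ge1$, summing and dividing by $\eta n$ proves (7).

By convexity, (7) gives $\|f-Sh\|_{\rm ms}^2\le\gamma(v+\langle h,Qh\rangle)$. Adding $\|Sh\|^2\le\|h\|^2-\langle h,Qh\rangle$ proves the first bound in (8). Adding $\|Qh\|^2\le\langle h,Qh\rangle$ instead, and using (6), proves the second. ∎

For pure noise we have finer information.

**Lemma 4.3.** *Suppose that $h=0$ and $\mathbb E[Y_tY_t^\top\mid X_t]\preceq\sigma^2I$. For every $x$, and for $\theta=\theta_t$ or $\theta=\bar\theta$,*
$$\mathbb E\big[\mathcal N_\theta(x)\mathcal N_\theta(x)^\top\big]\preceq\gamma\sigma^2I. \tag{9}$$
*The output $f$ satisfies*
$$\|f\|_{\rm ms}^2\le\frac{3\sigma^2D(\lambda)}n,\qquad \|\Pi f\|_{\rm ms}^2\le\frac{3\sigma^2D_G(\lambda)}n. \tag{10}$$
*If the network is compatible, then also $\lambda\,\mathbb E|P\bar\theta|^2\le3\sigma^2D_G(\lambda)/n$.*

*Proof.* Let $C_t=\mathbb E[\theta_t\otimes\theta_t]$ and $M_t=J(X_t)^*J(X_t)$, so that $M_t^2\preceq\kappa^2M_t$. Cross terms between $\theta_t$ and $Y_t$ vanish because $h=0$. If $C_t\preceq\eta\sigma^2I$, then
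$$C_{t+1}\preceq\eta\sigma^2\,\mathbb E(I-\eta M_t)^2+\eta^2\sigma^2H\preceq\eta\sigma^2\big(I-\eta(1-\gamma)H\big)\preceq\eta\sigma^2I.$$
By induction this proves (9) for $\theta_t$. Convexity gives it for $\bar\theta$.

It follows that $\mathbb E[\zeta_t\otimes\zeta_t]\preceq(1+\gamma)\sigma^2H\preceq\frac32\sigma^2H$. Since $\bar\theta=-\sum_tp_t(H)\zeta_t$, equations (4) and (5) yield
$$\mathbb E[\bar\theta\otimes\bar\theta]\preceq\frac{3\sigma^2}2\sum_tHp_t(H)^2\preceq\frac{3\sigma^2}{2n\lambda}\,s(H),$$
$$\mathbb E[f\otimes f]\preceq\frac{3\sigma^2}2\sum_t\mathsf K^2p_t(\mathsf K)^2\preceq\frac{3\sigma^2}{2n}\,S.$$
Taking traces and using (6) gives the bounds on $f$ and $P\bar\theta$.

For $\Pi f$, let $\psi(\xi)=\xi/(\xi+\lambda)$, and let $(e_i)$ be an orthonormal eigenbasis of $\mathsf K_G$ on the range of $\Pi$. Jensen's inequality for the spectral measure of $\mathsf K$ gives
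$$\operatorname{Tr}\Pi\psi(\mathsf K)\Pi=\sum_i\langle e_i,\psi(\mathsf K)e_i\rangle\le\sum_i\psi(\langle e_i,\mathsf Ke_i\rangle)=D_G(\lambda).$$
Together with $S\preceq2\psi(\mathsf K)$, this completes the proof. ∎

### 4.3 Repeated rounds

For fixed draws, round $k$ is linear in its teacher. We write $f_k=\Phi_kf_{k-1}$, where the $\Phi_k$ are independent random linear maps, and set $\Psi=\Phi_r\cdots\Phi_1$. Let $\delta=\eta'\kappa^2$ and $\lambda'=1/(\eta'm)$. We denote the operators $S,Q$ of these rounds by $S',Q'$.

**Lemma 4.4.** *For every $f\in L^2$,*
$$\|\Phi_kf\|_{\rm ms}^2\le\|\Pi f\|^2+\delta\|f^\perp\|^2\le\|f\|^2. \tag{11}$$
*For every equivariant $h\in L^2$,*
$$\|\Psi h-h\|_{\rm ms}^2\le4rA_{\lambda'}(h). \tag{12}$$

*Proof.* With teacher $f$, the pairs (3) form a stream with regression function $\Pi f$. By invariance of $\mu$, its noise level is $v=\|f\|^2-\|\Pi f\|^2=\|f^\perp\|^2$. Lemma 4.2 gives (11) and $\mathbb E\Phi_kf=S'\Pi f$.

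By conditioning, (11) also applies to random functions that are independent of $\Phi_k$. Hence $\|\Psi h\|_{\rm ms}\le\|h\|$. Put $U=\Pi S'\Pi$, so that $0\preceq U\preceq I$. Independence of the rounds gives $\mathbb E\langle h,\Psi h\rangle=\langle h,U^rh\rangle$. Therefore
$$\|\Psi h-h\|_{\rm ms}^2\le2\langle h,(I-U^r)h\rangle\le2r\langle h,(I-U)h\rangle=2r\langle h,Q'h\rangle,$$
and (6) proves (12). ∎

Inequality (11) does not prevent non-equivariant noise from leaking into the equivariant part, where it would persist. The next lemma bounds this leak. Split $f_0=f^{\rm s}+w_0$, where $f^{\rm s}$ and $w_0$ are the outputs of the first round on the labels $f_*(X_t)$ and $\varepsilon_t$, respectively.

**Lemma 4.5.** *If $\delta\le\frac14$, $\lambda'\le\lambda$ and $r\ge1+\log_4\Gamma$, then $\|\Psi w_0^\perp\|_{\rm ms}^2\le27\,\delta V$.*

*Proof.* Define $w_k=\Phi_k(w_{k-1}^\perp)$. We claim that for all $k\ge0$ and all $x$,
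$$\mathbb E\big[w_k(x)w_k(x)^\top\big]\preceq\gamma\delta^k\sigma^2I,\qquad \|\Pi w_k\|_{\rm ms}^2\le3\delta^kV,\qquad \|w_k\|_{\rm ms}^2\le3\delta^k\Gamma V. \tag{13}$$
The case $k=0$ is Lemma 4.3. For $k\ge1$, the labels that produce $w_k$ are
$$g_{t,Y}^{-1}w_{k-1}(g_tX_t)-\Pi w_{k-1}(X_t).$$
With the earlier rounds included in $\mathcal F_0$, they form a stream with regression function zero. Centering only lowers a second moment. By the induction hypothesis, their second moment given $X_t$ is thus at most $\gamma\delta^{k-1}\sigma^2I$.

Lemma 4.3 now gives the first claim in (13). Since $D_G(\lambda')\le(\lambda/\lambda')D_G(\lambda)$ and $\gamma\lambda/(\lambda'm)=\delta/n$, it also gives
$$\|\Pi w_k\|_{\rm ms}^2\le\frac{3\gamma\delta^{k-1}\sigma^2D_G(\lambda')}m\le3\delta^kV.$$
The same calculation with $D$ proves the last claim.

Splitting off the equivariant part after each round, we have
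$$\Psi w_0^\perp=\sum_{k=1}^{r-1}\Phi_r\cdots\Phi_{k+1}\Pi w_k+w_r .$$
By (11), (13) and $\delta^{r-1}\Gamma\le1$,
$$\|\Psi w_0^\perp\|_{\rm ms}\le\sqrt{3V}\Big(\sum_{k\ge1}\delta^{k/2}+\sqrt{\delta^r\Gamma}\Big)\le3\sqrt{3\delta V}.\qquad∎$$

### 4.4 Main theoretical result

The theorem rests on the following assumptions.

- The group is compact and the input law is invariant.
- The labels satisfy (1).
- The network is linear in its parameters, with $\|J(x)\|_{\rm op}\le\kappa$.
- The first round has $\gamma=\eta\kappa^2\le\frac12$.

**Theorem 4.6.** *Let $0<\delta\le\frac14$, and run boosted SWA with*
$$r\ge1+\log_4\Gamma,\qquad \eta'=\frac\delta{\kappa^2},\qquad m=\Big\lceil\frac{r\gamma n}{\delta^2}\Big\rceil .$$
*It uses $n$ labels and $T\le(1+\gamma r^2/\delta^2)\,n+r$ steps.*

*(a) For every network,*
$$\|f_r-f_*\|_{\rm ms}^2\le40\Big[\inf_\theta\big(r\|\mathcal N_\theta-f_*\|^2+\lambda|\theta|^2\big)+\frac{\sigma^2D_G(\lambda)}n\Big]. \tag{14}$$

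*(b) If the network is compatible, then $\|f_{\rm eq}-f_*\|_{\rm ms}^2\le6\mathcal R$ and*
$$\|f_r-f_{\rm eq}\|_{\rm ms}^2\le210\,(\gamma+\delta)\,\mathcal R. \tag{15}$$

*Proof.* The number of steps is $n+rm$. The choice of $m$ ensures $\lambda'\le\delta\lambda/r$.

(a) Decompose
$$f_r-f_*=\Psi(f^{\rm s}-f_*)+(\Psi f_*-f_*)+\Psi\Pi w_0+\Psi w_0^\perp .$$
By (8), (10), (11), (12) and Lemma 4.5, the four terms have squared mean-square norms at most $3A$, $4rA_{\lambda/r}(f_*)$, $3V$ and $27\delta V$. Moreover, $A\le rA_{\lambda/r}(f_*)$, and the latter is the infimum in (14). The squared norm of a sum of four terms is at most four times the sum of their squared norms. This proves (14).

(b) Replacing $\theta$ by $P\theta$ increases neither term in the definition of $A$. Hence $A$ is the same for $J$ and $J_{\mathcal E}$. Applying (8) and (10) to the signal and noise parts of $f_{\rm eq}$ gives the bound $2(3A+3V)=6\mathcal R$.

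For (15), decompose
$$f_r-f_{\rm eq}=(\Psi\Pi f_0-\Pi f_0)+\Psi(f^{\rm s})^\perp+\Psi w_0^\perp+(\Pi f_0-f_{\rm eq}). \tag{16}$$
Split the iterates of the first round as $\theta_t=\theta_t^{\rm s}+\theta_t^{\rm n}$, according to the labels $f_*(X_t)$ and $\varepsilon_t$.

*First term.* We have $\Pi f_0=\mathcal N_{P\bar\theta}$. Applying (12) conditionally on the first round gives
$$\|\Psi\Pi f_0-\Pi f_0\|_{\rm ms}^2\le4r\lambda'\,\mathbb E|P\bar\theta|^2\le4\delta\lambda\,\mathbb E|P\bar\theta|^2 .$$
The mean of $\bar\theta^{\rm s}$ is $\mathcal J^*\sum_tp_t(\mathsf K)f_*$. By (5), $\lambda s(\xi)^2/\xi\le2\lambda/(\xi+\lambda)$, so $\lambda|\mathbb E\bar\theta^{\rm s}|^2\le2A$. By (7) and convexity, the fluctuation of $\bar\theta^{\rm s}$ adds at most $2\gamma A\le A$. Lemma 4.3 gives $\lambda\mathbb E|P\bar\theta^{\rm n}|^2\le3V$. Thus $\lambda\mathbb E|P\bar\theta|^2\le6\mathcal R$, and the first term has squared norm at most $24\delta\mathcal R$.

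*Second and third terms.* The mean of $\mathcal N_{\theta_t^{\rm s}}$ is equivariant, because $\mathsf K$ commutes with $\Pi$. So (7) gives
$$\|(f^{\rm s})^\perp\|_{\rm ms}^2\le\frac1n\sum_{t<n}\|\mathcal N_{\theta_t^{\rm s}}^\perp\|_{\rm ms}^2\le2\gamma A\le A. \tag{17}$$
By (11), the second term has squared norm at most $\delta A$. By Lemma 4.5, the third has squared norm at most $27\delta V$.

*Fourth term.* Let $\vartheta_t$ be the iterates of the equivariant network, and put $u_t=P\theta_t-\vartheta_t\in\mathcal E$. Subtracting the two recursions cancels the labels:
$$u_{t+1}=u_t-\eta J_{\mathcal E}(X_t)^*\big(J_{\mathcal E}(X_t)u_t+\mathcal N_{\theta_t}^\perp(X_t)\big).$$
Introduce independent random elements $g_t$ and set $X_t'=g_t^{-1}X_t$. By invariance of $\mu$, the variables $X_t'\sim\mu$ and $g_t$ are independent of each other and of the past. Since $J_{\mathcal E}(gx)=g_YJ_{\mathcal E}(x)$,
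$$u_{t+1}=u_t-\eta J_{\mathcal E}(X_t')^*\big(J_{\mathcal E}(X_t')u_t-Z_t\big),\qquad Z_t=-g_{t,Y}^{-1}\mathcal N_{\theta_t}^\perp(g_tX_t').$$
Thus $\Pi f_0-f_{\rm eq}$ is the output of the equivariant network on a stream with regression function zero.

Split $Z_t=Z_t^{\rm s}+Z_t^{\rm n}$ as we split $\theta_t$. Both parts have regression function zero. By (17), the labels $Z_t^{\rm s}$ have noise level $v\le A$, so (8) bounds their contribution by $\gamma A$. By (9) and the centering argument of Lemma 4.5, the labels $Z_t^{\rm n}$ have second moment at most $\gamma\sigma^2I$ given $X_t'$. So (10) bounds their contribution by $3\gamma V$. The fourth term therefore has squared norm at most $6\gamma\mathcal R$.

Inserting these bounds in (16) gives $4(51\delta+6\gamma)\mathcal R$, which proves (15). ∎

**Remark 4.7.** Suppose $f_*=\mathcal N_{\theta_*}$, and choose $\lambda$ so that $\lambda|\theta_*|^2=V$. Then $\gamma=\kappa^2|\theta_*|^2/(\sigma^2D_G(\lambda))$. The overhead is therefore small whenever the equivariant problem is noisy and has a large effective dimension.

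**Remark 4.8.** At accuracy $\epsilon\asymp\lambda|\theta_*|^2$ and $\delta=\frac14$, the extra rounds cost $O(r^2\kappa^2|\theta_*|^2/\epsilon+r)$ steps. Up to the factor $r^2$, no method whose weights lie in the span of its gradients can avoid such a term.

To see this, let the cyclic group of order $2T$ act on itself. Take $J(x)\theta=\theta_x$ and the constant unit vector $\theta_*$, so that $\kappa=|\theta_*|=1$. A vector in the span of $T$ gradients has at most $T$ nonzero entries. Its risk is at least $1/(4T)$, even when $\sigma=0$.

## 5 Applications

In Sections 5.1 and 5.2, the noise is Gaussian as in Theorem 4.1, with $\sigma>0$.

### 5.1 Long averaging times

Huang et al. [9] first take the averaging time to infinity and then the width. We consider the same order of limits. Let the network be compatible, with $\dim\mathcal L<\infty$ and $H\succ0$. Let $f_*=\mathcal N_{\theta_*}$ with $0\ne\theta_*\in\mathcal E$, and put
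$$\omega=\frac{\kappa^2|\theta_*|^2}{\sigma^2\dim\mathcal E}.$$
This quantity tends to zero if $\dim\mathcal E$ grows while $\kappa|\theta_*|$ stays bounded.

**Corollary 5.1.** *Suppose $\omega\le4^{-6}$. Take $\gamma=\omega^{1/2}$, $\delta=\omega^{1/6}$ and $r=2+\lceil\log_4(\dim\mathcal L/\dim\mathcal E)\rceil$. As $n\to\infty$:*

1. *Plain SWA has risk at least $(1-o(1))\,\sigma^2\dim\mathcal L/n$.*
2. *The equivariant network has risk at most $12\,\sigma^2\dim\mathcal E/n$.*
3. *Boosted SWA has $1+O(\omega^{1/12})$ times the risk of the equivariant network, and takes at most $(1+r^2\omega^{1/6}+o(1))\,n$ steps.*

*Proof.* We have $A\le\lambda|\theta_*|^2=\omega^{1/2}\sigma^2\dim\mathcal E/n$, so $\mathcal R\le2\sigma^2\dim\mathcal E/n$. As $n\to\infty$, we have $\Gamma\to\dim\mathcal L/\dim\mathcal E$, and $s(\xi)\to1$ at each positive eigenvalue. Theorem 4.1 proves the first claim. Applied to $J_{\mathcal E}$, it shows that $f_{\rm eq}$ has risk at least $(1-o(1))\sigma^2\dim\mathcal E/n$. Theorem 4.6(b) and the triangle inequality give the rest. ∎

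If the hidden layers of an MLP carry regular representations of a finite group, then $\dim\mathcal L=|G|\dim\mathcal E$. Plain SWA then loses a factor of order $|G|$, and boosting recovers it.

### 5.2 Scaling laws on the sphere

Let $\mu$ be uniform on $S^d$, and consider scalar invariant targets. Let $G\subset O(d+1)$ be a closed subgroup whose largest orbits have dimension $q<d$. Let $\mathcal L$ be the reproducing kernel Hilbert space of a dot-product kernel, which makes the network compatible. Assume that its eigenvalue on harmonics of degree $j$ satisfies $\xi_j\asymp j^{-\alpha}$ for large $j$, with $\alpha>d$. We use two published facts.

- The NTK of a ReLU network with at least three layers satisfies this assumption with $\alpha=d+1$ [29, Corollary 3].
- The invariant harmonics of degree at most $j$ span a space of dimension $\asymp j^{d-q}$ as $j\to\infty$. This is the equivariant Weyl law [30], stated in this form as the dimension counting theorem of [4].

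Let $\mathcal B=\{\mathcal N_\theta:\theta\in\mathcal E,\ |\theta|\le1\}$ and $a=\alpha/(\alpha+d-q)$. Constants below may depend on the kernel, $G$ and $\sigma$.

**Corollary 5.2.**

1. *For large $T$, every ordinary augmentation method of cost $T$ has worst-case risk over $\mathcal B$ at least $c\,T^{-\alpha/(\alpha+d)}$.*
2. *With $\lambda=2\kappa^2n^{-a}$, the equivariant network has risk $\asymp n^{-a}$ for every $f_*\in\mathcal B$.*
3. *With the same $\lambda$, $\delta=\gamma^{1/3}$ and $r=1+\lceil\log_4\Gamma\rceil$, boosted SWA uses $n+o(n)$ inputs and steps. Uniformly over $f_*\in\mathcal B$,*
$$\frac{\|f_r-f_*\|_{\rm ms}^2}{\|f_{\rm eq}-f_*\|_{\rm ms}^2}\longrightarrow1,\qquad \frac{\|f_r^\perp\|_{\rm ms}^2}{\|f_r-f_*\|_{\rm ms}^2}\longrightarrow0 .$$

*Proof.* Since $q<d$, there is a nonzero invariant harmonic polynomial $W$, homogeneous of some degree $j_0\ge1$. The harmonic component of $W^i$ of degree $ij_0$ is invariant. It is also nonzero. Otherwise the irreducible polynomial $|x|^2$ would divide $W^i$ and hence $W$, which is impossible for a nonzero harmonic polynomial. So every degree divisible by $j_0$ contains an invariant harmonic.

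Put $k=T^{1/(\alpha+d)}$ and consider these degrees in $[k,2k]$. Their total multiplicity in $\mathsf K$ is of order $k^d$. Suppose $|\varphi(\xi_j)|\le\frac12$ for one of them. Choose a unit invariant harmonic $e$ of that degree and take $f_*=\sqrt{\xi_j}\,e\in\mathcal B$. The squared bias in Theorem 4.1 is then at least $\xi_j/4\gtrsim k^{-\alpha}$. If there is no such degree, the variance is $\gtrsim k^d/T=k^{-\alpha}$. This proves the first claim.

The eigenvalue counts give $D(\lambda)\asymp\lambda^{-d/\alpha}$ and $D_G(\lambda)\asymp\lambda^{-(d-q)/\alpha}$. Hence $\mathcal R\lesssim n^{-a}$. By (5), $s(\xi)\ge\frac12$ for $\xi\ge2\lambda$, and $\mathsf K_G$ has $\asymp\lambda^{-(d-q)/\alpha}$ such eigenvalues. Theorem 4.1 for $J_{\mathcal E}$ gives the matching lower bound, which proves the second claim.

Finally, $\gamma=\frac12n^{a-1}$ and $r=O(\log n)$. The overhead $\gamma r^2/\delta^2=\gamma^{1/3}r^2$ tends to zero. By (15), $\|f_r-f_{\rm eq}\|_{\rm ms}^2=o(n^{-a})$. Both limits follow, since $\|f_r^\perp\|\le\|f_r-f_{\rm eq}\|$. ∎

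The rate $n^{-a}$ is the minimax rate for invariant Sobolev regression [4]. To reach risk $\epsilon$, ordinary augmentation needs at least a factor of order $\epsilon^{-q/\alpha}$ more gradient evaluations than boosted SWA.

### 5.3 Classification

Let the class $y\in\{1,\dots,n_Y\}$, with $n_Y\ge2$, have law $\operatorname{softmax}f_*(X)$. Assume that the logits $f_*$ are equivariant and take values in
$$\mathcal C=\Big\{z:\ \sum_iz_i=0,\ |z|\le b\Big\},\qquad b>0.$$
Let $\pi$ be the Euclidean projection onto $\mathcal C$, and put $\nu=2e^{-2b}/n_Y$.

Starting from $f^{(0)}=0$, define $f^{(j)}$ by running boosted SWA on fresh samples with the labels
$$Y=z-2\big(\operatorname{softmax}z-e_y\big),\qquad z=\pi f^{(j-1)}(X).$$
Here $e_y$ is the one-hot vector, so $Y$ is a gradient step on the cross-entropy in logit space.

**Proposition 5.3.** *Let $\mathcal R_j$ be the right-hand side of (14) for stage $j$, with $\sigma^2=2$. Then*
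$$\|f^{(j)}-f_*\|_{\rm ms}\le(1-\nu)\|f^{(j-1)}-f_*\|_{\rm ms}+\sqrt{\mathcal R_j}.$$
*In the setting of Section 5.2, with each logit in $\mathcal B$, this yields expected excess cross-entropy $O(n^{-a})$ in $O(n)$ steps. The constants may also depend on $b$ and $n_Y$.*

*Proof.* The Jacobian of the softmax is $\Lambda=\operatorname{diag}(p)-pp^\top\preceq\frac12I$. At points of $\mathcal C$, every vector $u$ with zero sum satisfies $u^\top\Lambda u\ge(\min_ip_i)|u|^2\ge\frac\nu2|u|^2$.

Condition on the earlier stages. The regression function $h$ of the labels satisfies $h-f_*=(I-2\bar\Lambda)(z-f_*)$, where $\bar\Lambda$ is the average of $\Lambda$ along the segment from $f_*$ to $z$. Hence $\|h-f_*\|\le(1-\nu)\|f^{(j-1)}-f_*\|$. The label noise $\varepsilon=2(e_y-\operatorname{softmax}f_*(X))$ has conditional covariance at most $2I$.

By linearity, $f^{(j)}$ is the sum of the outputs for the labels $f_*(X)+\varepsilon$ and $(h-f_*)(X)$. Theorem 4.6(a) applies to the first. By (8) and (11), the second has mean-square norm at most $\|h-f_*\|$. This proves the recursion.

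On the sphere, use $j_*=\lceil\nu^{-1}\log n\rceil$ stages with $n_j=\lceil n(1-\nu)^{j_*-j}\rceil$, $\lambda_j=2\kappa^2n_j^{-a}$ and $\delta=\frac14$. Stage $j$ takes $O(n_j)$ steps and has $\mathcal R_j\lesssim n_j^{-a}$. The total cost is $O(n)$, and
$$\|f^{(j_*)}-f_*\|_{\rm ms}\lesssim\frac bn+n^{-a/2}\sum_{i\ge0}(1-\nu)^{i(1-a/2)}\lesssim n^{-a/2}.$$
Since $\Lambda\preceq\frac12I$, the excess cross-entropy of any $f$ is at most $\frac14\|f-f_*\|^2$. ∎

### 5.4 Networks of finite width

The tangent kernel of a finite random network is generally not compatible with $G$, but Theorem 4.6(a) does not require this. Its conclusion transfers to the nonlinear network by a lazy-training argument in the spirit of [28].

**Proposition 5.4.** *Let $F(\theta,x)$ be continuously differentiable in $\theta$, with $F(0,x)=0$. Assume $\|\nabla_\theta F(\theta,x)-J(x)\|_{\rm op}\le\beta$ for all $x$ and $|\theta|\le\rho$. Suppose that $|Y|\le y_0$, $\rho\ge2y_0/\kappa$ and $3\beta\rho T\le y_0$. Let $F_r$ be the output of boosted SWA for $F$, with the squared loss and the same draws as $f_r$. Then there is an event $\Omega$ with*
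$$\mathbb P(\Omega)\ge1-\frac{8y_0^2T}{\kappa^2\rho^2},\qquad \mathbb E\big[\mathbf 1_\Omega\|F_r-f_r\|^2\big]\le(4\beta\rho T)^2 .$$

*Proof.* See Appendix A. ∎

For example, take a centered two-layer network of width $N$ in NTK scaling. Assume that the inputs, the initial output weights and the first two derivatives of the activation are bounded. The parameter Hessian is block diagonal over neurons, so $\beta=O(\rho(1+\rho)/\sqrt N)$. A width polynomial in $T$ and the inverse tolerances therefore suffices for this comparison, independently of the group.

## 6 Conclusion

In the linearized regime, one pass of augmented SGD retains the variance of the unconstrained model under any weight averaging. Logarithmically many short rounds of SWA on self-generated labels reduce it to the variance of the equivariant model. For deep ReLU kernels, the resulting single network matches the equivariant network to leading order, both in risk and in the number of steps.

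The analysis has four main limits. It does not cover feature learning. Its guarantees are in $L^2(\mu)$, so it does not give the exact off-distribution equivariance of infinite ensembles. The lower bound allows any number of copies of a sample within a batch, but not reuse across epochs. Finally, we do not know whether the factor $\log^2\Gamma$ is necessary.

## Appendix A. Proof of Proposition 5.4

Consider an auxiliary run that follows the nonlinear algorithm until an iterate leaves the ball $|\theta|\le\rho$, and uses the linear network from then on. Let $\tilde f_k$ be the linear network evaluated at its $k$-th weight average. We compare round $k$, of length $n_k$, with a *reference round*. This is the linear round on the same draws with teacher $\tilde f_{k-1}$, or with the true labels if $k=0$.

The assumptions imply $\beta\le\kappa$. Inside the ball, $|F(\theta,x)-\mathcal N_\theta(x)|\le\beta\rho$ and $|F(\theta,x)|\le2\kappa\rho$. Before the exit, all labels also have norm at most $2\kappa\rho$. At a given parameter, the nonlinear gradient thus differs from the reference gradient by at most
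$$\beta\cdot4\kappa\rho+\kappa\cdot2\beta\rho=6\kappa\beta\rho .$$
All step sizes are at most $1/(2\kappa^2)$, and a linear step is nonexpansive. The auxiliary and reference iterates of round $k$ therefore differ by at most $3\beta\rho n_k/\kappa$. Consequently,
$$\tilde f_0=f_0+\Delta_0,\qquad \tilde f_k=\Phi_k\tilde f_{k-1}+\Delta_k,\qquad \|\Delta_k\|\le3\beta\rho n_k .$$
Since $\tilde f_{k-1}-f_{k-1}$ is independent of $\Phi_k$, inequality (11) gives
$$\|\tilde f_k-f_k\|_{\rm ms}\le3\beta\rho T\le y_0. \tag{18}$$
By (8) and (11), $\|f_k\|_{\rm ms}\le y_0$. The labels of every reference round thus have second moment at most $4y_0^2$.

A linear step satisfies
$$|\theta_{t+1}|^2\le|\theta_t|^2+\eta\big(|Y_t|^2-|J(X_t)\theta_t|^2\big)\le|\theta_t|^2+\eta|Y_t|^2 .$$
So the largest squared norm among all reference iterates has expectation at most $2y_0^2T/\kappa^2$. Let $\Omega$ be the event that all these iterates have norm at most $\rho/2$. Markov's inequality gives the stated probability.

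On $\Omega$, the auxiliary iterates have norm at most $\rho/2+y_0/\kappa\le\rho$. The auxiliary run is then the nonlinear run, and $\|F_r-\tilde f_r\|\le\beta\rho$. Combining this with (18) proves the proposition. ∎
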